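# The number of Gomory cuts in L-shaped decomposition of stochastic programs with integer recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the number of cuts in Gomory's lexicographic fractional algorithm depends on the right-hand side $d$ when the matrix and the objective are fixed. For a feasible integer program whose LP-relaxation has a bounded optimal face of dimension $k$, the number is $O(\|d\|^k)$. We show that this order is attained for every $k\geqslant1$ by a matrix with $n=k+9$ columns and integer entries of absolute value at most 9. Thus a fixed matrix can force $\Omega(\|d\|^{n-9})$ cuts, on problems whose optimal value can be certified by an absolute constant number of Chvátal–Gomory cuts. We also show that the L-shaped method with Gomory price functions may fail to converge when the second stage feasible sets are bounded but not uniformly bounded. A reduction of the subproblems restores finite convergence, provided the feasible master problems have optimal solutions.

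*Keywords:* Stochastic programming; Integer programming; Gomory cuts; Benders decomposition; Worst-case analysis

## 1. Introduction

Decomposition of a two-stage stochastic program with integer recourse leads to many integer programs which differ only in their right-hand sides. In the generalized L-shaped method of Carøe and Tind [1], each of them passes a dual price function to a master problem. When the subproblem is solved by Gomory's fractional cutting plane algorithm [2], this function is assembled from the cuts, with one round-up operation for each. The number of cuts therefore matters both for the size of the master problem and for the convergence proof. To bound it uniformly, Carøe and Tind assume that all second stage solutions lie in one bounded set. They call this assumption necessary but give no example. We ask what happens without it: *how fast can the number of Gomory cuts grow when only the right-hand side varies?*

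There are reasons to expect no growth at all. Finitely many price functions serve all right-hand sides (Blair and Jeroslow [3], see also Wolsey [4]). Moreover, the Chvátal rank and the distance from an LP-optimum to an integer optimum are bounded in terms of the matrix alone (Cook, Gerards, Schrijver and Tardos [5]). Lower bounds for general cutting plane proofs, such as those in [6], therefore cannot answer the question.

Upper bounds specific to Gomory's algorithm come from counting lexicographic classes of points, see [7–9], and the resemblance of the algorithm to enumeration is studied in [10]. Jeroslow and Kortanek [11] showed that the number of cuts is not bounded in terms of the dimension. Recently Lee [12] gave a family with three variables on which every fixed order of the variables needs a number of cuts at least linear in a parameter, while an adaptive method needs at most two. Conforti, De Santis, Di Summa and Rinaldi [13] proved an exponential lower bound for a related algorithm which uses lex-inequalities in place of Gomory cuts. We know of no earlier lower bound that is superlinear in the right-hand side for a fixed matrix.

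Our main result is that a fixed matrix with $n$ columns can make the lexicographic algorithm enumerate the integer points of an arbitrarily large box of dimension $n-9$, however ties between optimal bases are broken. The classical counting bound thus has the right exponent up to an additive constant. Measured by the dimension of the optimal LP-face, the exponent is determined exactly.

Section 2 describes the algorithms and collects the tools. Section 3 gives an example on which the L-shaped method does not converge. The bounds on the number of cuts are proved in Section 4. In Section 5 we modify the solution of the subproblems so that the boundedness assumption can be dropped, and Section 6 discusses what remains open.

## 2. Integer recourse and Gomory price functions

We consider the problem

$$\min\{cx+Q(x)\mid x\in X\},\qquad Q(x)=\sum_{j=1}^r p^j\,\Phi(h^j-T^jx), \tag{2.1}$$

where $X$ is a polyhedron, $p^1,\dots,p^r$ are the probabilities of finitely many outcomes, and

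$$\Phi(d)=\min\{qy\mid Wy\geqslant d,\ y\in\mathbb Z^n_+\},\qquad d\in\mathbb R^m. \tag{2.2}$$

We take $W$ and $q$ integral, so $d$ may be replaced by $\lceil d\rceil$. This is always done before an LP-relaxation is formed. Finite support is Assumption (A1) of [1], and we keep the labels of the other two:

(A2) The system $uW\leqslant q$, $u\geqslant 0$ has a solution.

(A3) The feasible solutions of (2.2), taken over all $d=h^j-T^jx$ with $x\in X$ and $j=1,\dots,r$, form a bounded set.

We assume (A2) throughout, but not (A3).

A *price function* for (2.2) is a nondecreasing function $F$ with $F(0)=0$ and $F(Wy)\leqslant qy$ for all $y\in\mathbb Z^n_+$. It satisfies $F\leqslant\Phi$, and it is *optimal at* $d$ if $F(d)=\Phi(d)$. Feasibility is tested by the Phase I problem

$$\min\Big\{\sum_i y'_i\ \Big|\ Wy+y'\geqslant d,\ y\in\mathbb Z_+^n,\ y'\in\mathbb Z^m_+\Big\},$$

which is of the form (2.2), satisfies (A2) and is always feasible.

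An iteration of the L-shaped method [1] minimizes $cx+\theta$ over $x\in X$ and the cuts collected so far. This is the *current problem*; let $(x^*,\theta^*)$ be its solution. If the Phase I value is positive for an outcome $j$, the *feasibility cut* $G(h^j-T^jx)\leqslant0$ is added, where $G$ is a Phase I price function optimal at $h^j-T^jx^*$. If all outcomes are feasible, the *optimality cut* $\theta\geqslant\sum_jp^jF^j(h^j-T^jx)$ is added, where $F^j$ is optimal at $h^j-T^jx^*$. The method stops when the current problem is infeasible or its value reaches the best value of $cx+Q(x)$ found.

We state Gomory's algorithm for a feasible problem

$$\min\{qy\mid Ay\geqslant b,\ y\in\mathbb Z^n\} \tag{2.3}$$

with integral data. A *constraint* is an affine function $g(y)=a_gy-b_g$ with integer coefficients, and stands for $g(y)\geqslant0$. We put $y_0=qy$ and order points lexicographically by $(y_0,y_1,\dots,y_n)$.

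A *basis* is a set $\mathcal B$ of $n$ constraints with linearly independent gradients. It determines a point $v$ and the tableau rows

$$y_i=v_i+\sum_{g\in\mathcal B}\alpha_{ig}\,g(y),\qquad i=0,\dots,n. \tag{2.4}$$

The basis is *optimal* if $v$ satisfies all current constraints and each column $(\alpha_{0g},\dots,\alpha_{ng})$ is lexicographically positive. Then $v$ is the lexicographic minimum of the relaxation. Conversely, an optimal basis exists whenever this minimum exists, which is the case for (2.2) under (A2).

**Algorithm 1**

*Step 1:* Find an optimal basis $\mathcal B$. If its point $v$ is integral, stop.

*Step 2:* Let $i$ be the least index with $v_i\notin\mathbb Z$. Optionally delete earlier cuts which are not in $\mathcal B$. Add the cut

$$g^*(y)=y_i-\lceil v_i\rceil-\sum_{g\in\mathcal B}\lfloor\alpha_{ig}\rfloor g(y)=\sum_{g\in\mathcal B}\{\alpha_{ig}\}\,g(y)-(\lceil v_i\rceil-v_i), \tag{2.5}$$

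where $\{\cdot\}$ denotes the fractional part, and return to Step 1.

All our results hold for every choice of optimal bases and of deleted cuts.

For problem (2.2) a price function is obtained as follows, cf. [1]. Let $F_g(d)=\lceil d_l\rceil$ if $g$ is the $l$th row of $Wy\geqslant\lceil d\rceil$, and let $F_g=0$ if $g$ is a sign constraint. For the cut (2.5) put

$$F_{g^*}=\Big\lceil\sum_{g\in\mathcal B}\{\alpha_{ig}\}F_g\Big\rceil. \tag{2.6}$$

By induction, $F_g(Wy)\leqslant a_gy$ for $y\in\mathbb Z^n_+$, and $F_g(d)=b_g$ at the given right-hand side. In the final basis all $\alpha_{0g}$ are nonnegative, so $F=\sum_g\alpha_{0g}F_g$ is a price function optimal at $d$.

The first lemma is Gomory's finiteness argument in the counting form of [7–9].

**Lemma 2.1.** *Let $\zeta$ be the optimal value of (2.3). The number of cuts in Algorithm 1 is at most $n+1$ times the number of unit lattice cubes in $\mathbb R^{n+1}$ that meet the set*
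$$S=\{(qy,y)\mid Ay\geqslant b,\ qy\leqslant\zeta\}.$$

**Proof.** The cuts are valid for all feasible integer points, so every iterate $(v_0,\dots,v_n)$ lies in $S$. Let $v$ have source row $i$, and let $v'$ be the next iterate. It satisfies the constraints in $\mathcal B$, so $v'\succeq v$.

Suppose $v'_l=v_l$ for $l<i$. By lexicographic positivity, $g(v')=0$ for each $g\in\mathcal B$ whose column has a nonzero entry in a row $l<i$, and $\alpha_{ig}\geqslant0$ for the other $g$. Then (2.5) gives $v'_i\geqslant\lceil v_i\rceil$.

Hence the components $0,\dots,i$ of every later iterate are lexicographically at least $(v_0,\dots,v_{i-1},\lceil v_i\rceil)$. Two iterates with the same source row therefore have different integer parts. □

The second lemma identifies tableau rows at degenerate vertices.

**Lemma 2.2.** *Let $\mathcal B$ be an optimal basis with point $v$. Let $w\in\mathbb R^n$ satisfy $qw=w_1=\dots=w_i=0$, and suppose that no constraint tight at $v$ decreases along $w$. Then rows $0,\dots,i$ of (2.4) involve only constraints that are constant along $w$.*

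**Proof.** By (2.4), the vector $(qw,w)$ is the combination of the columns with the nonnegative weights $a_gw$. Its components $0,\dots,i$ vanish. As the columns are lexicographically positive, these components vanish in every column of positive weight. □

**Theorem 2.3** (Cook, Gerards, Schrijver and Tardos [5]). *Suppose that all subdeterminants of $A$ are at most $\Delta\geqslant1$ in absolute value, that (2.3) is feasible, and that $v$ is optimal for its LP-relaxation. Then (2.3) has an optimal solution $y$ with $\|y-v\|_\infty\leqslant n\Delta$.*

## 3. Nonconvergence of the L-shaped method

Consider the following second stage problem in the nonnegative integer variables $z,y_1,y_2,y_3$, taken in this order:

$$\begin{array}{lrl}
\min & z\\
\text{s.t.}& z+4y_1-2y_2-2y_3&\geqslant d_1,\\
& -z-2y_1+4y_2-2y_3&\geqslant d_2,\\
& -3z-2y_1-2y_2+4y_3&\geqslant d_3,\\
& -y_1-y_2-y_3&\geqslant d_4.
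\end{array} \tag{3.1}$$

On this problem the cuts raise the lower bounds of $y_1,y_2,y_3$ in turn, in the manner of slowly converging bound propagation [14].

**Proposition 3.1.** *Let $N\geqslant2$ be an integer and $\lceil d\rceil=(1,-1,-3,-N)$. Algorithm 1 makes exactly $N+1$ cuts and stops at $(1,0,0,0)$. The resulting price function satisfies*

$$F(1,-1,-3,-x)=\left\lceil\frac{4N+1-4\lfloor x\rfloor}{4N+1}\right\rceil,\qquad x\in\mathbb R. \tag{3.2}$$

**Proof.** The constraints are
$$R_j=6y_j-2(y_1+y_2+y_3)+(2j-3)(1-z),\quad j=1,2,3,\qquad B=N-y_1-y_2-y_3.$$
For $0\leqslant\nu\leqslant N$ write $\nu=3t+i-1$ with $i\in\{1,2,3\}$. Put $\ell_j=t+1$ for $j<i$ and $\ell_j=t$ for $j\geqslant i$, so that $\ell_1+\ell_2+\ell_3=\nu$.

We claim that after $\nu$ cuts the constraints $g_j=y_j-\ell_j(1-z)$ are present, and that any other cut has the form $y_j-\ell(1-z)$ with $\ell<\ell_j$. This holds for $\nu=0$. Assume it for $\nu$, and let $a,b$ be the two indices other than $i$. Then

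$$R_i=4g_i-2g_a-2g_b-(1-z). \tag{3.3}$$

Define $\bar y$ by $\bar y_i=\ell_i+\frac14$, $\bar y_a=\ell_a$ and $\bar y_b=\ell_b$. At the point $(0,\ell_1,\ell_2,\ell_3)$ we have $R_j=2(j-i)-1\geqslant 1$ for $j>i$ and $R_j=2(j-i)+5\geqslant1$ for $j<i$. Hence $R_a,R_b\geqslant\frac12$ at $(0,\bar y)$.

If $\nu<N$, then $(0,\bar y)$ is feasible, and by (3.3) it is the lexicographic minimum. Exactly $z,g_a,g_b,R_i$ are tight. The source row is
$$y_i=(t+\tfrac14)-(t+\tfrac14)z+\tfrac12g_a+\tfrac12g_b+\tfrac14R_i,$$
and the cut is $y_i-(t+1)(1-z)$. This proves the claim.

For $\nu=N$, identity (3.3) gives

$$(4N+1)z=1+4B+R_i+6g_a+6g_b. \tag{3.4}$$

The minimum is now $z=1/(4N+1)$, $y=(1-z)\bar y$, where exactly the four constraints in (3.4) are tight. Since $4N+1>6$, the cut is $z-1$. The next iterate is $(1,0,0,0)$.

At this point Lemma 2.2, with $w=(0,1,1,1)$, shows that row 0 involves only $R_1,R_2,R_3$ and the last cut. The $y$-terms cancel only if the three $R_j$ have a common multiplier $\lambda\geqslant0$. Since $R_1+R_2+R_3=3(1-z)$, the last cut then has multiplier $1+3\lambda$. These four constraints are linearly dependent and cannot all be basic, so $\lambda=0$.

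Thus $F$ is the function (2.6) of the last cut. The bases of the earlier cuts do not contain $B$, so their functions do not depend on $d_4$. Now (3.2) follows from (3.4). □

**Theorem 3.2.** *There is a problem (2.1) with one outcome and optimal value $\frac12$, whose second stage feasible set is nonempty and bounded for each $x\in X$, with the following property. If the L-shaped method starts from the LP-bound $\theta\geqslant0$ and uses Algorithm 1, then its lower bound is 0 and its upper bound is 1 after every iteration.*

**Proof.** Take the second stage (3.1) and
$$X=\{x\in\mathbb R^2\mid x_1\geqslant2,\ 0\leqslant x_2\leqslant1\},\qquad cx=\tfrac12x_2,\qquad h-Tx=(1-x_2,-1,-3,-x_1).$$
By Proposition 3.1, $Q(x)=1$ if $x_2<1$. If $x_2=1$, the origin is feasible in (3.1) and $Q(x)=0$. The optimal value is therefore $\frac12$. The sum of the first three rows of (3.1) bounds $z$, and the last row bounds $y$.

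Suppose that all iterates so far have $x_2=0$. By (3.2), their cuts are satisfied by $x_2=\theta=0$ and any sufficiently large $x_1$. Hence the current problem has value 0. Each of its optimal solutions again has $x_2=0$, and so has $cx+Q(x)=1$. □

**Remark 3.3.** If the last row of (3.1) is removed, the induction in Proposition 3.1 never ends. Algorithm 1 then runs forever on a feasible pure integer program with optimal value 1, while the LP-value stays at 0.

## 4. The worst-case number of cuts

The upper bound combines the known results of Section 2 with Hoffman's error bound.

**Theorem 4.1.** *There is a constant $C=C(W,q)$ with the following property. If $\Phi(d)<\infty$ and the optimal face of the LP-relaxation has dimension $k$ and finite diameter $D$, then Algorithm 1 makes at most $C(1+D)^k$ cuts. Moreover, $D\leqslant C(1+\|d\|_\infty)$.*

**Proof.** By Theorem 2.3, $\Phi(d)$ exceeds the LP-value by at most $n\Delta\|q\|_1$. Hence a point of the set $S$ in Lemma 2.1 violates the linear system defining the optimal face by at most this amount. By Hoffman's theorem [15], the distance from a point to a nonempty polyhedron is at most a constant times its largest violation, where the constant depends only on the matrix of the system.

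Thus $S$ lies within bounded distance of a subset of diameter $O(D)$ of a $k$-dimensional affine space. It therefore meets $O((1+D)^k)$ unit cubes, and Lemma 2.1 applies. The last assertion holds because each vertex of the relaxation is given by one of finitely many linear functions of $\lceil d\rceil$. □

In particular the number of cuts is uniformly bounded over the feasible right-hand sides with a unique LP-optimum. We now show that each dimension of the optimal face can cost a full factor $\|d\|$, and that nine additional variables suffice for any $k$.

Let $k\geqslant1$ and $N\geqslant2$. The variables are nonnegative integers, ordered as
$$z_0,z_1,\dots,z_k,\ u_{1,0},u_{1,1},\dots,u_{4,0},u_{4,1}.$$
Put $k_1=k-1$ and $k_2=k_3=k_4=k$, and abbreviate
$$\varphi_{a,e}=2u_{a,e}-(z_0+\dots+z_{k_a})-e,\qquad a=1,\dots,4,\quad e=0,1.$$
The problem is

$$\begin{array}{lll}
\min& z_0\\
\text{s.t.}& 0\leqslant\varphi_{a,e}\leqslant4z_0-2,& a=1,\dots,4,\ e=0,1,\\
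& K_{e,f}:=6+z_0-2(\varphi_{1,e}+\varphi_{2,f}+\varphi_{3,f}+\varphi_{4,f})\geqslant0,& e,f=0,1,\\
& B_j:=6N+1-4z_j-2z_{j-1}\geqslant0,& j=1,\dots,k,\\
& z_0\leqslant2.
\end{array} \tag{4.1}$$

Its matrix has $k+21$ rows and $n=k+9$ columns, does not depend on $N$, and has entries of absolute value at most 9. The right-hand side satisfies $\|d\|_\infty\leqslant7N$.

**Theorem 4.2.** *Problem (4.1) is feasible, its LP-relaxation is a polytope, and the optimal face of the relaxation has dimension $k$. Algorithm 1 makes at least $4(N+1)^k=4(N+1)^{n-9}$ cuts on it.*

The variables $z_1,\dots,z_k$ will act as a counter. At each reading of the counter, four of the variables $u_{a,e}$ have to be rounded up, and this forces the counter to advance. The cut which advances it will have even coefficients in suitable local coordinates. Because of this, the parities that caused the step are reproduced at the next reading.

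For $t=(t_1,\dots,t_k)\in\mathbb Z^k_+$ put $t_0=1$ and define the local coordinates by

$$s_0^t=\sigma^t_0=z_0-1,\qquad s^t_j=z_j-t_j+2t_j\sigma^t_{j-1},\qquad\sigma_j^t=s_0^t+\dots+s_j^t. \tag{4.2}$$

With $t_j$ in place of $2t_j$ these would be the lex-inequalities of [13]. If $t_j=0$, then $s^t_j$ is the sign constraint $z_j$.

Let $e_a=e_a(t)\in\{0,1\}$ be the parity of $t_1+\dots+t_{k_a}$. Summing (4.2) gives

$$u_{a,e_a}=\frac{1+t_1+\dots+t_{k_a}+e_a}{2}+\frac{\varphi_{a,e_a}+\sigma^t_{k_a}}2-\sum_{j=1}^{k_a}t_j\sigma^t_{j-1}. \tag{4.3}$$

The first term is half an odd integer. Consequently

$$\psi^t_a:=\tfrac12\big(\varphi_{a,e_a}+\sigma^t_{k_a}-1\big) \tag{4.4}$$

has integer coefficients, and the coefficient of $u_{a,e_a}$ is 1.

We say that $s^t_j$ has *level* $j$ and that $\psi_a^t$ has level $k_a$. A constraint of level $j$ depends on $t$ only through $t_1,\dots,t_j$. A constraint $\psi^\tau_a$, or $s^\tau_j$ with $\tau_j>0$, is *old for* $t$ if $\tau$ and $t$ first differ at an index $i$ not exceeding its level, and $\tau_i<t_i$.

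**Lemma 4.3.** *Let $z\geqslant0$, $\tau\in\mathbb Z^k_+$ and $1\leqslant i\leqslant k$.*

(i) *If $s_i^\tau(z)>0$ and $\sigma^\tau_i(z)>\frac12$, then for every $j\geqslant i$ we have $\sigma^\tau_j(z)\geqslant\sigma_i^\tau(z)$, and $s^\tau_j(z)>0$ whenever $\tau_j>0$.*

(ii) *If $z_l=\tau_l$ for $0\leqslant l<i$ and $z_i\geqslant\tau_i+1$, then $s_i^\tau(z)=\sigma_i^\tau(z)\geqslant1$.*

**Proof.** Part (i) follows by induction from $s^\tau_j=z_j+\tau_j(2\sigma^\tau_{j-1}-1)$. In (ii) we have $s^\tau_l(z)=0$ for $l<i$, so $s^\tau_i(z)=z_i-\tau_i$. □

**Definition 4.4.** Algorithm 1 is in *state* $(t,a)$, where $0\leqslant a\leqslant4$, if the cuts present are $s_0^t$, the $s^t_j$ with $t_j>0$, the cuts $\psi_1^t,\dots,\psi^t_a$, and some cuts which are old for $t$. The vector $t$ is *admissible* if all $B_j$ are positive at $z=(1,t)$. We write $B_j(t)$ for these values, which are odd integers, and put
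$$t^{(j)}=(t_1,\dots,t_{j-1},t_j+1,0,\dots,0).$$

**Proposition 4.5.** *One iteration of Algorithm 1 changes the state $(t,a)$ as follows.*

(i) *If $t$ is admissible and $a<4$, the new state is $(t,a+1)$.*

(ii) *If $t$ is admissible and $a=4$, the new state is $(t^{(k)},1)$.*

(iii) *Suppose $a\leqslant1$ and, for some $j\geqslant2$, that $B_l(t)>0$ for $l<j$, $B_j(t)\in\{-1,-3\}$, and $t_l=0$ for $l>j$. Then the new state is $(t^{(j-1)},0)$.*

**Proof.** We omit the superscript $t$. Call the constraints $\varphi_{b,e}\geqslant 0$ and the $\psi$-cuts *lower bounds*. For fixed $z$, each of them bounds a single variable $u_{b,e}$ from below, and the cut $\psi^\tau_b$ reads $\varphi_{b,e_b(\tau)}\geqslant1-\sigma^\tau_{k_b}$.

In each case we exhibit $\bar z\geqslant0$ with $\bar z_0=1$ such that all feasible points satisfy $z\succeq\bar z$. We let $\bar u$ be the least vector satisfying the lower bounds at $\bar z$. If $(\bar z,\bar u)$ is feasible, it is the lexicographic minimum. In all three cases we shall find $0\leqslant\varphi_{b,e}\leqslant1$ at this point. Hence the constraints $\varphi_{b,e}\leqslant4z_0-2$, $z_0\leqslant2$ and $u\geqslant0$ are slack and need no further attention.

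(i) The constraints $s_0,\dots,s_k$ imply $z\succeq\bar z:=(1,t)$. By Lemma 4.3, the old $s$-cuts are slack at $\bar z$, and the old $\psi$-cuts require no more than $\varphi_{b,e}\geqslant0$. Thus $\varphi_{b,e_b}=1$ for $b\leqslant a$, and all other $\varphi_{b,e}$ vanish. Each $K_{e,f}$ is at least $7-2a>0$, and each $B_j$ is positive. So $(\bar z,\bar u)$ is feasible, and the tight constraints are $s_0,\dots,s_k$ and some lower bounds.

Apply Lemma 2.2 with a direction that increases all $u$-variables and fixes $z$. The rows of $z_0,\dots,z_k$ then involve only $s_0,\dots,s_k$. These rows have rank $k+1$, so all of $s_0,\dots,s_k$ are in the basis. For $b\leqslant a$, the cut $\psi_b$ is the only tight constraint containing $u_{b,e_b}$. It is therefore in the basis and is not deleted.

The first fractional variable is $u_{b,e_b}$ with $b=a+1$. Any $\psi$-cut containing it has a value in $\frac12+\mathbb Z$ and is slack, so $\varphi_{b,e_b}$ is in the basis. The source row is therefore (4.3), with $b$ in place of $a$. Its coefficients on $\varphi_{b,e_b},s_0,\dots,s_{k_b}$ have fractional part $\frac12$, and its other coefficients vanish. By (2.5) the cut is $\psi_{a+1}$.

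(ii) Let $K=K_{e_1,e_2}$, and note that $e_2=e_3=e_4$. Substituting (4.4) gives
$$K=-1+s_0+8\sigma_{k-1}+6s_k-4(\psi_1+\dots+\psi_4),$$
that is,

$$s_k=\tfrac16+\tfrac16K+\tfrac23(\psi_1+\dots+\psi_4)-\tfrac43\sigma_{k-1}-\tfrac16s_0. \tag{4.5}$$

Hence $z\succeq\bar z:=(1,t_1,\dots,t_{k-1},t_k+\frac16)$. Lemma 4.3 applies to the old cuts as in (i). Therefore $\varphi_{1,e_1}=1$, $\varphi_{b,e_b}=\frac56$ for $b\geqslant2$, and the other $\varphi_{b,e}$ vanish. It follows that $K=0$ and that the other three $K_{e,f}$ are positive. Also $B_j\geqslant1-\frac46>0$ for all $j$, so $(\bar z,\bar u)$ is feasible.

Apply Lemma 2.2 with a direction that increases only the four variables $u_{b,1-e_b}$. The tight constraints which are constant along it are $s_0,\dots,s_{k-1},\psi_1,\dots,\psi_4$ and $K$. They are linearly independent, since $K$ has a nonzero coefficient on $s_k$. The source row is thus obtained by inserting (4.5) in
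$$z_k=t_k+s_k-2t_k\sigma_{k-1}.$$
All the constraints just listed have nonzero coefficients in this row, so they are in the basis. The coefficients round down to $-2t_k-2$ for $s_0,\dots,s_{k-1}$, and to 0 for the others. The cut is
$$z_k-(t_k+1)+2(t_k+1)\sigma_{k-1}=s_k^{t^{(k)}}.$$
The constraints $s_0,\dots,s_{k-1},\psi_1$ are the same for $t$ and $t^{(k)}$. All other previous cuts are old for $t^{(k)}$.

(iii) From $B_{j-1}(t)>0$ we get $4t_{j-1}\leqslant6N$. From $B_j(t)<0$ we then get
$$4t_j>6N+1-2t_{j-1}\geqslant3N+1>2t_{j-1}.$$
Define
$$L=8t_j-2,\qquad\delta=\frac{-B_j(t)}L,\qquad\mu=\frac{8t_j+4t_{j-1}}L.$$
Then $L>6N\geqslant12$, so $0<\delta<\frac14$. Also $t_{j-1}\leqslant2t_j-1$, so $1<\mu\leqslant2$. Substituting (4.2) into $B_j$ gives
$$B_j=B_j(t)-4s_j+Ls_{j-1}+L\mu\,\sigma_{j-2},$$
that is,

$$s_{j-1}=\delta+\frac1LB_j+\frac4Ls_j-\mu\,\sigma_{j-2}. \tag{4.6}$$

Hence $z\succeq\bar z$, where $\bar z$ is the point with $s_{j-1}=\delta$ and all other $s_l=0$:
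$$\bar z=\big(1,t_1,\dots,t_{j-2},\ t_{j-1}+\delta,\ (1-2\delta)t_j,\ 0,\dots,0\big).$$
At $\bar z$ we have $B_j=0$ and $B_l\geqslant1-4\delta>0$ for $l<j$. For $l>j$ we have $B_l\geqslant6N+1-2\bar z_j>0$, since $4\bar z_j\leqslant 6N+1$.

Consider an old cut with superscript $\tau$. Since $t_l=0$ for $l>j$, the first index $i$ at which $\tau$ differs from $t$ is at most $j$. If $i<j$, Lemma 4.3(ii) applies. If $i=j$, then
$$s^\tau_j(\bar z)=(1-2\delta)(t_j-\tau_j)\geqslant1-2\delta>0,\qquad\sigma^\tau_j(\bar z)\geqslant1-\delta>\tfrac12.$$
In both cases Lemma 4.3(i) shows that an old $s$-cut is slack and that an old $\psi$-cut requires no more than $\varphi_{b,e}\geqslant\delta$. The cut $\psi_1$, if present, requires $\varphi_{1,e_1}\geqslant1-\delta$. Therefore $K_{e,f}\geqslant7-2(1+3\delta)>0$, and $(\bar z,\bar u)$ is feasible.

Apply Lemma 2.2 as in (i). The rows of the $z$-variables involve only $B_j$ and the $s_l$ with $l\neq j-1$, and these are linearly independent. The source row is thus obtained by inserting (4.6) in
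$$z_{j-1}=t_{j-1}+s_{j-1}-2t_{j-1}\sigma_{j-2}.$$
The coefficients of $B_j$ and $s_j$ round down to 0. Those of $s_0,\dots,s_{j-2}$ round down to $-2t_{j-1}-2$, and in particular these constraints are in the basis. The cut is
$$z_{j-1}-(t_{j-1}+1)+2(t_{j-1}+1)\sigma_{j-2}=s_{j-1}^{t^{(j-1)}}.$$
All previous cuts other than $s_0,\dots,s_{j-2}$ are old for $t^{(j-1)}$. □

**Proof of Theorem 4.2.** The constraints bound all variables, and the point $z=(2,0,\dots,0)$, $u_{a,e}=1+e$ is feasible. In the relaxation $z_0\geqslant\frac12$, and equality forces all $\varphi_{a,e}=0$. The optimal face is therefore parametrized by the vectors $(z_1,\dots,z_k)\geqslant0$ satisfying all $B_j\geqslant0$ with $z_0=\frac12$. This set contains $[0,N]^k$, so the face has dimension $k$.

The first iterate has $z=(\frac12,0,\dots,0)$. Its tight constraints are $z_1,\dots,z_k$, the $\varphi_{a,e}$, and the $4z_0-2-\varphi_{a,e}$. Each of them takes the value 1 at the point where all $z_j$ and all $\varphi_{a,e}$ equal 1. Evaluating row 0 at that point gives $\sum_g\alpha_{0g}=\frac12$. As the $\alpha_{0g}$ are nonnegative, the first cut is $z_0-1$. The algorithm is now in state $(0,0)$, and $t=0$ is admissible.

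Suppose it is in a state $(t,a)$ with $t$ admissible and $a\leqslant1$. By Proposition 4.5(i) and (ii), it reaches $(t^{(k)},1)$ after at least four cuts. For each $j$ we have $B_l(t^{(j)})>0$ for $l<j$ and $B_j(t^{(j)})=B_j(t)-4\geqslant-3$. If $B_j(t^{(j)})$ is positive, then $t^{(j)}$ is admissible. If it is negative and $j\geqslant 2$, Proposition 4.5(iii) takes the algorithm from $t^{(j)}$ to $t^{(j-1)}$.

The algorithm thus arrives, with $a\leqslant1$, at the admissible $t^{(j)}$ with largest $j$, if there is one. Admissibility is preserved when components are decreased, so this vector is the lexicographic successor of $t$ among the admissible vectors. Hence every admissible vector is visited, at a cost of at least four cuts each. All vectors in $\{0,\dots,N\}^k$ are admissible. □

**Remark 4.6.** The optimal value of (4.1) has a short certificate. The first two groups of constraints involve only $z_0$, the two sums $z_0+\dots+z_{k_a}$, and the eight $u$-variables. Regard them as a system in eleven integer variables; this system is independent of $k$ and $N$. At any integer solution, suitable $e$ and $f$ make all four terms $\varphi$ in $K_{e,f}$ odd, which forces $z_0\geqslant2$. Every integral inequality valid for the nonempty set of integer points of a rational polyhedron has a finite Chvátal–Gomory derivation [16]. By substitution, one fixed derivation of $z_0\geqslant2$ serves all $k$ and $N$.

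**Remark 4.7.** In [2,8] ties in the objective are broken by lexicographic maximization. For a bounded relaxation, substitute $y_i=M-y_i'$, where the integer $M$ exceeds all coordinates of feasible points. This exchanges the two conventions and leaves the cuts (2.5) unchanged. For fixed $k$ we may take $M=O(N)$, so the lower bound $\Omega(\|d\|^{n-9})$ holds in that convention too.

## 5. Finite convergence without boundedness

In Sections 3 and 4 the algorithm travels along directions in which the optimal face is long. These directions can be factored out before any cut is generated. The procedure below turns the proximity argument of [5] into a preprocessing step, and treats lineality spaces as in [16].

Write (2.2) in the form (2.3), with $A=\binom WI$ and $b=\binom{\lceil d\rceil}0$. Let $a_i$ be the rows of $A$, and let $\Delta$ be as in Theorem 2.3.

**Algorithm 2**

*Step 1:* Find an optimal solution $v$ of the LP-relaxation, and put $H=\{i\mid a_iv-b_i\leqslant n\Delta\|a_i\|_1\}$.

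*Step 2:* By linear programming, find the set $J$ of those $i\in H$ for which $a_iw=0$ on the whole cone $\Gamma=\{w\mid A_Hw\geqslant0,\ qw\leqslant0\}$.

*Step 3:* Let the rows of $U$ be a basis, fixed in advance for each $J$, of the lattice of integer vectors in the row space of $A_J$. Write $A_J=A'U$ and $q=q'U$. Apply Algorithm 1 to

$$\min\{q'\eta\mid A'\eta\geqslant b_J,\ \eta\text{ integer}\}. \tag{5.1}$$

Return the price function constructed as in Section 2, each row of (5.1) carrying the function $F_g$ of the corresponding row of $A$. If the row space is $\{0\}$, return $F=0$.

**Proposition 5.1.** *For every $d$ with $\Phi(d)<\infty$, Algorithm 2 returns a price function optimal at $d$. The number of cuts is bounded in terms of $W$ and $q$, and the price function belongs to a finite set that does not depend on $d$.*

**Proof.** Let $\lambda\geqslant0$ be an optimal dual solution of the LP-relaxation. Then $\lambda A=q$, and $\lambda$ is supported on rows tight at $v$, which belong to $H$. For $w\in\Gamma$ we have $0\geqslant qw=\sum_i\lambda_ia_iw$, a sum of nonnegative terms. Hence $\lambda$ is supported on $J$. It follows that $q$ lies in the row space of $A_J$, so $q'$ exists and is integral. It also follows that $v$ remains LP-optimal when only the rows in $H$, or only those in $J$, are kept.

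We next show that (5.1) has value $\Phi(d)$. By Theorem 2.3, the integer program with rows $H$ has an optimal solution within distance $n\Delta$ of $v$. By the definition of $H$ this solution satisfies the omitted rows, so the value of that program is $\Phi(d)$. Choose an integral $w^0\in\Gamma$ with $a_iw^0>0$ for all $i\in H\setminus J$. If an integer point $y$ satisfies the rows in $J$, then $y+Mw^0$ satisfies the rows in $H$ for large integers $M$, at no greater cost. The program with rows $J$ therefore has value $\Phi(d)$ as well. The same holds for (5.1), because the rows of $U$ extend to a basis of $\mathbb Z^n$, so that every integer vector $\eta$ equals $Uy$ for some $y\in\mathbb Z^n$.

Suppose $A'\eta\geqslant0$ and $q'\eta\leqslant0$, and write $\eta=Uw$. Then $w+Mw^0\in\Gamma$ for large $M$. Hence $A_Jw=0$, and so $\eta=0$. The level sets of the relaxation of (5.1) are thus bounded. Algorithm 1 is therefore applicable, and the bound of Lemma 2.1 is finite.

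This bound is invariant under integer translations of $\eta$. Translation by $U\lfloor v\rfloor$ changes the right-hand side to $b_J-A_J\lfloor v\rfloor$. Since $J\subseteq H$, this is an integer vector bounded in terms of $A$. Up to translation, only finitely many problems (5.1) occur, and the number of cuts is uniformly bounded.

The induction following (2.6), with $Uy$ in place of $\eta$, shows that the function returned is a price function for (2.2) with $F(d)=\Phi(d)$. It is determined by $J$ and the sequence of chosen bases and source rows, and does not otherwise depend on $d$. There are finitely many such sequences of bounded length. □

**Theorem 5.2.** *Assume (A2), and let the Phase I problems and the feasible second stage problems be solved by Algorithm 2. If every feasible current problem has an optimal solution, then the L-shaped method stops after a number of iterations bounded in terms of $W$, $q$ and $r$.*

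**Proof.** We argue as in [1]. By Proposition 5.1, the number of possible feasibility cuts and optimality cuts is bounded in terms of $W$, $q$ and $r$. A feasibility cut is violated by the iterate which generates it, so it is new. If the optimality cut generated at $(x^*,\theta^*)$ is not new, then $\theta^*\geqslant Q(x^*)$. The value of the current problem has then reached $cx^*+Q(x^*)$, and the method stops. □

**Remark 5.3.** Suppose that $Q$ is finite on $X$, so that Phase I can be omitted, and that the optimal LP-faces of the second stage have uniformly bounded diameter. By Theorem 4.1, the same proof then works for Algorithm 1 without preprocessing. In this case only the optimal faces need to be bounded, and the feasible sets may be unbounded.

## 6. Concluding remarks

For a fixed recourse matrix, the worst-case order of the number of lexicographic Gomory cuts is determined by the dimension of the optimal LP-face, when that face is bounded. Assumption (A3) of [1] limits the size of this face, and Theorem 3.2 shows that it cannot simply be omitted. It can be omitted once the long directions of the face are factored out. The constants in Section 5 may be very large, and we make no claim about practical performance.

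Two questions are left open. For $q\neq0$ and $n\geqslant10$, Theorems 4.1 and 4.2 place the worst exponent of $\|d\|$ between $n-9$ and $n-1$, and we have not determined its exact value. Moreover, the lower bound concerns the classical rule, with a prescribed order of the variables and one cut from the first fractional row. Whether adaptive orders such as those of [10,12] admit a bound independent of the right-hand side is not settled here.
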